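# The Exact Asymptotic Cost of Skyline Queries, with and without Noise

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the number of comparisons needed to compute the skyline of $n$ items in any fixed dimension $d\ge2$, up to a factor $1+o(1)$. With exact comparisons, the optimal expected number is $(\lfloor d/2\rfloor+o(1))\,n\log_2 n$. The leading constant was previously known only for $d\le3$. When each comparison errs with probability $p$ and the result may be wrong with probability $\delta=o(1)$, the optimal expected number is
$$(1+o(1))\left(\Big\lfloor \frac d2\Big\rfloor\frac{n\log_2 n}{I}+\frac{d\,n\log_2(n/\delta)}{D}\right),$$
where $I$ is the capacity of the binary symmetric channel and $D=(1-2p)\log_2\frac{1-p}{p}$. The algorithm rests on two further results. The first is a dominance test against $n$ sorted items that uses an optimal $(\lfloor d/2\rfloor+o(1))\log_2 n$ comparisons. The second orients all edges of a sparse graph in the presence of noise, at the price of one high-confidence comparison per vertex.

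## 1. INTRODUCTION

The skyline of a set of items rated on $d$ criteria consists of the items that no other item beats on every criterion. For example, a committee that shortlists proposals for originality, feasibility and impact can discard every proposal outside the skyline. Such criteria rarely come with numerical values. The committee has to ask which of two proposals is better on a given criterion, and the answers are costly and sometimes wrong. The relevant measure of complexity is then the number of questions.

One can always sort the items along each criterion. For fixed $d$ this is optimal up to a constant factor in the worst case, both with exact comparisons [14, 17] and in the noisy model of Groz and Milo [10]. The whole effect of the dimension, and any possible gain over sorting, therefore lies in the leading constant.

For exact comparisons this constant is 1 in the plane [17]. Chan and Lee [5] showed with a randomized algorithm that it is still 1 in three dimensions. For $d\ge4$ we know of no earlier bounds other than 1 and $d$, which leave open whether the constant grows with the dimension at all. Groz and Milo point to the problem of finding an asymptotic equivalent, and ask in their conclusion how the number of comparisons depends on $d$. We solve this problem for every fixed dimension and noise level.

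**Contributions.** Our main result is Theorem 1, which gives the formula in the abstract. The table shows the coefficient of $n\log_2 n$ when $\delta$ tends slowly to zero.

| | Sorting every dimension | Optimal skyline algorithm |
|---|---|---|
| Exact comparisons | $d$ | $\lfloor d/2\rfloor$ |
| Noisy comparisons | $d/I+d/D$ (see [11]) | $\lfloor d/2\rfloor/I+d/D$ |

Thus a skyline algorithm must acquire $\log_2 n$ bits per item for every *pair* of criteria. With noise, it must also confirm one inequality per item for every criterion. The proof has four parts.

- We test an item for dominance against $n$ sorted items with $\lfloor d/2\rfloor\log_2 n+O(\log^{2/3}n)$ comparisons. A constant number of such tests on the same item, in either direction, can be answered together within this bound.
- We orient any graph with $n$ vertices and $n\log^{O(1)}n$ edges using $(1+o(1))\,n\log_2(n/\delta)/D$ noisy comparisons.
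- We compute the skyline with one combined dominance test per item and one such orientation per dimension. Only $o(n)$ items are fully sorted, in expectation.
- We prove a matching lower bound for all randomized algorithms.

**Organization.** Section 2 defines the model, states the main theorem and recalls the tools we need. Section 3 treats dominance tests and Section 4 treats sparse graphs. Section 5 combines them into the skyline algorithm, and Section 6 proves that it is optimal. Section 7 discusses related work.

## 2. TECHNICAL PRELIMINARIES

### 2.1 Model and Notations

The input is a set $S$ of $n$ items, viewed as points of $\mathbb R^d$ with hidden coordinates, or *keys*. We assume that no two items are tied along any dimension. An item $w$ *dominates* $v$ if $w_i>v_i$ for all $i$, and $\mathrm{Sky}(S)$ is the set of undominated items.

**Noisy comparison model.** A comparison asks whether $v_i<w_i$. Each answer is wrong with a known probability $p<1/2$, independently of all other answers. Comparisons may be repeated. The case $p=0$ is the exact model.

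**Complexity measure.** We count only comparisons, and algorithms may be randomized. An algorithm has *tolerance* $\delta$ if it errs with probability at most $\delta$ on every input. Its cost is its expected number of comparisons on a worst input. We write $Q(n,\delta)$ for the optimal cost of computing the skyline with tolerance $\delta$.

Throughout, $d\ge2$ and $p$ are fixed, hidden constants may depend on them, and $n$ is large. Logarithms are in base 2. We set
$$m=\lfloor d/2\rfloor,\qquad \lambda=\log n,$$
$$I=1+p\log p+(1-p)\log(1-p),\qquad D=(1-2p)\log\frac{1-p}{p}.$$
For $p=0$ we read $I=1$ and $1/D=0$. We also set $\kappa=\log(n/\delta)$ if $p>0$, and $\kappa=\lambda$ if $p=0$. A quantity is *negligible* if it is $O(\lambda^{-c})$ for every constant $c$.

**THEOREM 1.** *Uniformly for $0<\delta\le1/2$,*
$$Q(n,\delta)=(1-\delta+o(1))\left(\frac{m\,n\log n}{I}+\frac{d\,n\log(n/\delta)}{D}\right).$$
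*For $p=0$, the optimal cost of an algorithm that never errs lies between $mn\log n-O(n\log\log n)$ and $mn\log n+O(n\log^{2/3}n)$.*

### 2.2 Sorting and searching with noise

A *$t$-way search* locates a key among the $t$ intervals defined by $t-1$ sorted thresholds. Its *weight* is $\log t$.

**LEMMA 1.** *Let $p>0$ and $0<\eta<1/2$. With tolerance $\eta$, one can:*

1. *sort $s$ keys with $O(s\log(s/\eta))$ comparisons* [7];
2. *perform a search of weight $w$ with at most $w/I+O\big(\sqrt{w\log(1/\eta)}+\log(1/\eta)\big)$ comparisons* [6, Theorem 1.4];
3. *compare two keys with $\log(1/\eta)/D+O(1)$ expected comparisons* (folklore; see [11, Lemma 13]).

For $p=0$ we use the error-free procedures, which cost $O(s\log s)$, $\lceil w\rceil$ and 1.

A call to one of these procedures is *cheap* if its tolerance is the negligible quantity $\beta=2^{-\log^2\lambda}$. It is *reliable* if its tolerance is $\delta/n^6$. Reliable sorting costs $O(\kappa)$ per key.

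Our algorithms make $O(n^2)$ calls, each of expected cost $O(n\kappa)$ given the past. We analyze them as if reliable calls never failed. The actual run departs from this ideal run with probability $O(\delta/n^4)$. This adds $O(\delta/n^4)$ to the error probability and $O(\kappa/n)$ to the expected cost. For the same reason, the cost analysis may ignore sampling failures of probability $O(n^{-4})$.

## 3. DOMINANCE TESTING

Let $Y$ be a set of at most $n$ items that has been sorted along every dimension. A *box* is a nonempty product of $d$ open intervals whose endpoints are keys of $Y$ or $\pm\infty$. It is a *lower orthant* if all its left endpoints are $-\infty$, and an *upper orthant* if all its right endpoints are $+\infty$.

A *family* is a set of at most $n$ orthants that are all lower or all upper. A box *decides* a family if it lies inside one of its orthants or is disjoint from all of them. For instance, a box that contains $v$ and decides the lower orthants of the items of $Y$ tells us whether $Y$ dominates $v$.

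**THEOREM 2.** *For any constant number of families, there is a deterministic procedure* Locate *that, given an item $v\notin Y$, returns a box that contains $v$ and decides every family. It performs $O(\lambda^{2/3})$ searches, of total weight at most $m\lambda+O(\lambda^{2/3})$.*

*If some searches return wrong intervals, all of this remains true except that the box need not contain $v$.*

The procedure shrinks a box around $v$. When the boundary of a family looks like a planar staircase inside the box, one coordinate of $v$ is used to predict another. Either the prediction is right, and one search serves two dimensions, or the corners of that staircase leave the box. Dimensions that carry no staircase can be refined three times more slowly.

### 3.1 Corners and staircases

Replace the keys of $Y$ by their ranks. For now, we locate a real point $q\in(0,|Y|+1)^d$ using arbitrary real thresholds, and assume that $q$ never falls on a threshold. We return to actual comparisons at the end.

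Let $B=\prod_i B_i$ be the current box, initially $(0,|Y|+1)^d$. Searches use only thresholds inside $B$. A *side* of an orthant that meets $B$ is a dimension $i$ in which the orthant has an endpoint inside $B_i$. An orthant that meets $B$ and has no side contains $B$.

The procedure works in phases. Each phase begins by *cleaning* the families. We remove the orthants that miss $B$. We then remove, one at a time, any orthant whose intersection with $B$ is contained in another orthant of its family. This preserves the union of each family within $B$. The remaining orthants define the corners of the phase:

- An orthant with exactly two sides gives one *2-corner*, the pair of its endpoints in those dimensions.
- An orthant with at least three sides gives one *3-corner* for each triple of its sides, in the same way.

The *type* of a corner is its set of dimensions. A corner is *alive* as long as it lies in the corresponding projection of the current box. No corners are added during a phase.

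The 2-corners with a given family and type form a *staircase*. After cleaning, their orthants are not nested within $B$. Hence, along a staircase, one coordinate strictly decreases as the other strictly increases. A phase has $O(1)$ staircases, and a staircase *dies* when its last corner does.

For a dimension $i$ and an integer $u$, a *$u$-grid* is a set of $O(u)$ thresholds with the following property. For each type containing $i$, each open gap between thresholds contains the $i$th coordinate of at most a $1/u$ fraction of the alive corners of that type. Taking the $u$-quantiles of every type gives such a grid.

**LEMMA 2.** *Let $t\ge8$ be a cube. With $O(1)$ searches, one can divide the number of alive corners of every type by at least $t$. Their total weight is at most $m\log t+O(1)$ unless a staircase dies, and is $O(\log t)$ in all cases.*

PROOF. Form a graph on the $d$ dimensions, joining $i$ and $j$ if some staircase of type $\{i,j\}$ has an alive corner. Suppose it has $c$ components of size at least two and $u$ isolated dimensions. Then $2c+u\le d$. Choose a $t$-grid $\Theta_i$ for each non-isolated dimension $i$.

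Consider a component $K$ of size at least two, with a spanning tree rooted at $o$. For each tree edge from a parent $i$ to a child $j$, pick a staircase that defines the edge. Choose a continuous decreasing bijection $B_i\to B_j$ whose graph passes through its alive corners. Composing these maps gives monotone bijections $\psi_j:B_o\to B_j$ for all $j\in K$, where $\psi_o$ is the identity.

Search for $q_o$ among the $O(t)$ thresholds $\bigcup_{j\in K}\psi_j^{-1}(\Theta_j)$, and let $J$ be the interval found. For every other $j\in K$, compare $q_j$ with the two endpoints of $\psi_j(J)$. There are two cases.

*Case 1: $q_j\in\psi_j(J)$ for every $j$.* The interval $\psi_j(J)$ contains no threshold of $\Theta_j$. We have therefore located every $q_j$ in its grid, with total weight $\log t+O(1)$.

*Case 2: some $q_j\notin\psi_j(J)$.* Some tree edge then has a parent $i$ with $q_i\in\psi_i(J)$ and a child $j$ with $q_j\notin\psi_j(J)$. Each previously alive corner of its staircase has the form $(\psi_i(z),\psi_j(z))$. If its first coordinate lies in the new $B_i$, then $z\in J$, so its second coordinate lies outside the new $B_j$. The staircase is thus dead. We now search separately for each coordinate of $K$ in its grid, with total weight $O(\log t)$.

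After all these components have been treated, every type containing a non-isolated dimension has been reduced by a factor $t$. Any other type with an alive corner consists of three isolated dimensions. If $u\ge3$, we go through the isolated dimensions in turn. In each, we search in a $t^{1/3}$-grid computed from the corners alive at that moment. Every remaining type is then reduced three times by a factor $t^{1/3}$.

For $u\ge3$ we have $u/3\le\lfloor u/2\rfloor$. So if Case 2 never occurs, the total weight is at most
$$(c+\lfloor u/2\rfloor)\log t+O(1)\le m\log t+O(1).\qquad\square$$

### 3.2 The location procedure

PROOF OF THEOREM 2. Let $h=\lceil\lambda^{1/3}\rceil$, $t=2^{3h}$ and $r=t^h$. A phase consists of cleaning followed by $h$ applications of Lemma 2.

*Progress.* Let $a_j$ and $b_j$ be the numbers of 3-corners and 2-corners at the start of phase $j$, so that $a_0,b_0=O(n)$. An orthant never gains a side. Thus every 3-corner of phase $j+1$ is a surviving 3-corner of phase $j$. Every 2-corner of phase $j+1$ either is a surviving 2-corner or belongs to an orthant that had a 3-corner in phase $j$. Hence
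$$a_{j+1}\le a_j/r,\qquad b_{j+1}\le b_j/r+a_j,$$
which gives $a_j+b_j=O(n(1+jr)/r^j)$. For $j=\lceil\lambda/\log r\rceil+2$, this is $O(j/r)<1$.

After this many phases and a final cleaning, each remaining orthant has at most one side. Orthants of the same family with the same single side are nested within $B$, so only $O(1)$ orthants remain. Comparing $q$ with their endpoints yields a box that decides every family.

*Cost.* There are $O(\lambda^{1/3})$ phases and $\lambda/\log t+O(h)=O(\lambda^{2/3})$ applications of Lemma 2. In each phase only $O(1)$ staircases can die. The total weight is therefore at most
$$\Big(\frac{\lambda}{\log t}+O(h)\Big)\big(m\log t+O(1)\big)+O(\lambda^{1/3}\log t)=m\lambda+O(\lambda^{2/3}).$$

*Actual comparisons.* We have described a finite decision tree. Choose $\xi\in(0,1)$ different from the fractional parts of all its thresholds. Represent $v$ by the point $q$ in which $q_i$ is $\xi$ plus the number of keys of $Y$ below $v_i$. Then $q_i>\theta$ holds exactly when $v_i$ exceeds the key of rank $\lceil\theta-\xi\rceil$, where ranks $0$ and $|Y|+1$ stand for $-\infty$ and $+\infty$.

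Round all thresholds in this way, and delete the branches whose boxes become empty. The rounding is monotone and fixes the integers, so it preserves inclusion in an orthant and disjointness from an orthant. Every remaining leaf thus decides all families. The cost bounds hold along every branch, which also proves the last assertion of the theorem. □

**COROLLARY 1.** *For $p=0$,* Locate *makes at most $m\lambda+O(\lambda^{2/3})$ comparisons. For $p>0$, with cheap searches, it makes at most $m\lambda/I+o(\lambda)$ comparisons, and its box contains $v$ except with negligible probability.*

PROOF. The first claim is immediate. For the second, the square roots of the weights sum to $O(\lambda^{5/6})$ by Cauchy–Schwarz. Lemma 1 then bounds the cost by $m\lambda/I+O(\lambda^{5/6}\log\lambda)$. Some search fails with probability $O(\lambda^{2/3}\beta)$. □

## 4. LOCAL SORTING WITH NOISE

In this section we work along a single dimension. We are given a graph $G$ whose vertices are $n$ keys, and must find the larger endpoint of every edge. Any two keys may be compared, whether or not they are adjacent.

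Confirming each edge separately would be far too costly. Even two confirmations per key would change the constant in Theorem 1. We show that $(1+o(1))n$ inequalities suffice to imply all the edges, and that they can be found cheaply.

**THEOREM 3.** *Let $c$ be a constant. If $G$ has at most $n\lambda^c$ edges, they can all be oriented with tolerance $\delta$ and expected cost*
$$\frac{n\log(n/\delta)}{D}+O(n\kappa/\lambda^{1/3}).$$
*For $p=0$ the algorithm never errs.*

### 4.1 Clusters

Put each key independently into a sample $Y$ with probability $1/\lambda$. The sample cuts the line into intervals of the form $(y,y']$, which we call *leaves*. Except with probability $O(n^{-4})$, each leaf contains at most $\lambda^3$ keys. We assume this in the cost analysis.

Build a balanced binary tree over the leaves. Each node is an interval, and each internal node is split between its children by a key of $Y$, its *splitter*. Set $L=\lceil\sqrt\lambda\,\rceil$ and $\Delta=\lambda^{c+1}$.

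An *assignment* $\varphi$ maps each key to a leaf, which need not contain it. For a node $J$, let $G_\varphi[J]$ be the subgraph induced by the keys $v$ with $\varphi(v)\subseteq J$. Given $v$, walk from the root towards $\varphi(v)$. Stop at the first node $J$ where the component of $v$ in $G_\varphi[J]$ has at most $L$ keys, or at the leaf if there is no such node. This component is the *cluster* of $v$, and $J$ is its *home*.

All keys of this component stop at $J$, so the clusters partition the keys. Moreover:

$(*)$ *Adjacent keys in different clusters have disjoint homes.*

Indeed, two nodes are either disjoint or nested. If the home of $v$ were contained in the home of its neighbor $u$, then $v$ would belong to the cluster of $u$.

The *true* clusters and homes are those obtained by assigning each key to the leaf that contains it. True clusters have at most $\lambda^3$ keys. Algorithm 1 recovers almost all of them, although it determines the exact leaves of only a few keys.

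> **Algorithm 1: LocalSort$(G,\delta)$**
>
> 1. Draw $Y$. The *guides* are the keys of $Y$, the keys of degree above $\Delta$, and a fresh sample of rate $\lambda^{-1/3}$. Sort the guides reliably.
> 2. Let $\varphi$ assign each guide to its true leaf, and the other keys to arbitrary leaves.
> 3. Repeat $L$ times, simultaneously for all non-guides $v$: collect the splitters on the paths from the root to $\varphi(u)$, for all neighbors $u$ of $v$; locate $v$ among them by a cheap search; let $\varphi(v)$ be any leaf in the interval found.
> 4. Compute the clusters of $\varphi$, and set aside those with more than $\lambda^3$ keys. For each node $J$, pack the remaining clusters with home $J$ into *groups*, closing a group as soon as it has at least $\lambda$ keys. The last group of $J$ may be smaller.
> 5. Sort each group by a cheap call. If its home is $(y,y']$ and the result is $v_1,\dots,v_s$, test each inequality of $y<v_1<\dots<v_s\le y'$ with tolerance $\delta/(4n)$. *Accept* the group if all tests pass.
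> 6. Orient the edges implied by the accepted chains and the order of the guides. Orient every other edge by a reliable comparison.

Tests that involve $\pm\infty$ or the same key twice require no comparison.

### 4.2 Analysis

Fix $Y$. A key $v$ is *well placed* if, after line 3, $\varphi(v)$ is contained in its true home. Guides are always well placed.

Suppose the true home of $v$ has a parent $P$. Under the true assignment, the component of $v$ at $P$ has more than $L$ keys. We fix a connected subset $W_v$ of this component that contains $v$ and has $L+1$ keys. The true home of every key of $W_v$ lies strictly below $P$. If the true home of $v$ is the root, we set $W_v=\emptyset$.

**LEMMA 3.** *Each key is well placed except with negligible probability.*

PROOF. There is nothing to prove if the true home of $v$ is the root. Otherwise, note that $W_v$ is independent of the fresh sample. The probability that $W_v$ contains no guide, or that some search for a key of $W_v$ fails, is at most
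$$(1-\lambda^{-1/3})^{L}+L(L+1)\beta,$$
which is negligible. Assume that neither happens, and let $g\in W_v$ be a guide.

We claim that from round $j$ onwards, each key within distance $j$ of $g$ in $G[W_v]$ is assigned a leaf inside the child of $P$ that contains that key. This holds for guides from the start.

Suppose a non-guide $w\in W_v$ begins a round with a neighbor assigned inside $P$. The thresholds for $w$ then include the splitters of $P$ and of all its ancestors. Its search therefore returns an interval inside the correct child of $P$. The claim follows by induction, and the case $j=L$ covers $v$. □

A true cluster is *recovered* if it is also a cluster of $\varphi$ with the same home.

**LEMMA 4.** *The expected fraction of keys outside recovered clusters is negligible.*

PROOF. Let $K$ be a true cluster with home $J$, and fix $v\in K$. Suppose that the keys of $K$, their neighbors, and the keys of $W_v$ are all well placed.

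All keys of $K$ then belong to $G_\varphi[J]$. By $(*)$, none of their neighbors outside $K$ does. So $K$ is a component of $G_\varphi[J]$. At every proper ancestor of $J$, the component of $v$ under $\varphi$ contains $W_v$ and so has more than $L$ keys. Hence $K$ is recovered.

A key that is not well placed is not a guide. It therefore belongs to or is adjacent to at most $\Delta+1$ true clusters. Also, $|W_v|\le L+1$ and $|K|\le\lambda^3$. All these factors are polynomial in $\lambda$, so Lemma 3 gives the result. □

PROOF OF THEOREM 3. Line 5 makes at most $2n$ tests, so all of them are right with probability at least $1-\delta/2$. In that case every inequality used in line 6 is true, and the output is correct.

There are $O(n/\lambda^{1/3})$ guides in expectation, so line 1 costs $O(n\kappa/\lambda^{1/3})$. Each search in line 3 has $O(\Delta\lambda)$ thresholds. That line costs $O(nL\log^2\lambda)=O(n\lambda^{2/3})$.

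Groups have at most $\lambda^3+\lambda$ keys, so sorting them costs $O(n\log^2\lambda)$. There are at most $n/\lambda+2|Y|+1$ groups, and hence at most $n+O(n/\lambda)$ tests in expectation. Each test costs $\log(n/\delta)/D+O(1)$. This gives the main term.

It remains to bound line 6. A group made of recovered clusters is accepted unless its cheap sort or one of its tests fails, which has negligible probability. By Lemma 4 and the bound on group sizes, the expected fraction of keys outside accepted groups is negligible.

Call a key *safe* if it is a guide or belongs to an accepted group. The inequalities available in line 6 place each safe key in its home under $\varphi$. Consider an edge between two safe keys. If they lie in different clusters, $(*)$ orients the edge. If they lie in the same cluster, then either both are guides or both belong to one accepted chain, and the edge is again oriented.

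Each unsafe key has degree at most $\Delta$. The expected cost of line 6 is therefore $n\kappa$ times a negligible quantity. □

## 5. COMPUTING THE SKYLINE

Theorem 2 assumes that the potential dominators are already sorted, which we cannot afford. Nor can we afford to locate each item twice, once as a potential dominator and once as a potentially dominated item. We therefore give each item a single box, chosen to be incomparable with almost all boxes computed before it. The few remaining pairs are handled by Theorem 3.

For an item or a box $B$, let ${\downarrow}B$ be the set of points dominated by some point of $B$. Let ${\uparrow}B$ be the set of points that dominate some point of $B$. These are a lower and an upper orthant.

Once an item $v$ has a box $B(v)$, its *shadow* is ${\downarrow}B(v)\cup{\uparrow}B(v)$. Two items *conflict* if the box of one meets the shadow of the other. This relation is symmetric.

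> **Algorithm 2: Skyline$(S,\delta)$**
>
> 1. Draw independent samples $R_1,R_2,R_3\subseteq S$ of rates $\lambda^{-1},\lambda^{-3},\lambda^{-5}$. Sort $Y=R_1\cup R_2$. Call an item of $S$ a *candidate* if no item of $R_1$ dominates it.
> 2. For each $v\notin Y$, in a fixed order, compute $B(v)$ by Locate with cheap searches and four families:
>    - the orthants ${\downarrow}x$, for $x\in R_1$;
>    - the orthants ${\uparrow}x$, for candidates $x\in R_2$;
>    - the orthants ${\downarrow}B(w)$, for earlier free items $w\in R_3$;
>    - the orthants ${\uparrow}B(w)$, for the same items $w$.
>
>    Declare $v$ *covered* if $B(v)$ lies in an orthant of the first family, *free* if it misses all four families, and *exceptional* otherwise.
> 3. Let $X$ consist of $Y$, $R_3$ and the exceptional items. Sort $X$.
> 4. Build a graph $G$ on $S$. Join each $v\notin X$ to the items of $Y$ that give the endpoints of $B(v)$. Join each free $v\notin X$ to the candidates of $X$ in its shadow, and to the free items outside $X$ that conflict with it.
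> 5. If $G$ has more than $n\lambda^7$ edges, sort $S$ and return its skyline. Otherwise run LocalSort$(G,\delta/(2d))$ along each dimension.
> 6. Let $Z=\{v\notin X: v\notin B(v)\}$. Sort $X\cup Z$.
> 7. Let $Z'$ consist of the free items outside $X\cup Z$ whose shadow contains a candidate of $Z$. Sort $X\cup Z\cup Z'$.
> 8. Return the candidates that have not been found to be dominated by another candidate.

Here "sort" means reliable sorting along every dimension. A sample of rate $\rho$ contains each item independently with probability $\rho$.

**LEMMA 5.** *If the calls in line 5 are correct, Algorithm 2 returns $\mathrm{Sky}(S)$.*

PROOF. Assume the algorithm does not stop in line 5. The edges to the endpoints of the boxes identify $Z$. We also know which items are candidates. For $X\cup Z$ this follows from sorting. Any other item lies in its box, so it is a candidate exactly when it is free.

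Every skyline item is a candidate. By transitivity, every item that dominates a candidate is also a candidate. It thus suffices to show that whenever one of two candidates $v,w$ dominates the other, we have learned their order along every dimension.

This is clear if both lie in $X\cup Z$. Otherwise, say $v\notin X\cup Z$. Then $v$ is free and $v\in B(v)$, so $w$ lies in the shadow of $v$. There are three cases:

- If $w\in X$, then $vw$ is an edge of $G$.
- If $w\in Z$, then $v\in Z'$, and the two are sorted together in line 7.
- Otherwise $w$ is free and $w\in B(w)$. The two items conflict, so $vw$ is an edge of $G$. □

The next lemma is an $\varepsilon$-net argument [12]. It applies to the boxes actually returned, whether or not they contain their items.

**LEMMA 6.** *There is a constant $C$ such that, with probability $1-O(n^{-4})$:*

1. *every upper orthant without an item of $R_1$ contains at most $C\lambda^2$ items;*
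2. *the shadow of every free item contains at most $2C\lambda^4$ candidates;*
3. *every free item conflicts with at most $C\lambda^6$ earlier free items.*

PROOF. (1) Upper orthants with arbitrary real endpoints cut out at most $(n+1)^d$ subsets of $S$. A subset with more than $C\lambda^2$ items misses $R_1$ with probability at most $e^{-C\lambda}$. A union bound suffices for large $C$.

(2) Fix $R_1$, and with it the candidates. By the same argument, we may assume that every lower orthant without a candidate of $R_2$ contains at most $C\lambda^4$ candidates.

Let $v$ be free. Since $B(v)$ misses the first family, ${\uparrow}B(v)$ contains no item of $R_1$. Since it misses the second, ${\downarrow}B(v)$ contains no candidate of $R_2$. Adding the two bounds proves the claim.

(3) Fix $R_1$, $R_2$ and one of the at most $(n+2)^{2d}$ possible boxes $B$. The box of an item $w$ does not depend on whether $w$ or any later item belongs to $R_3$. We may therefore reveal whether $w\in R_3$ just after computing $B(w)$.

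Consider the free items whose shadow meets $B$, in processing order. The probability that there are at least $\lceil C\lambda^6\rceil$ of them and that the first $\lceil C\lambda^6\rceil$ all miss $R_3$ is at most $e^{-C\lambda}$. By a union bound, we may assume that this happens for no box $B$. The claim follows by taking $B=B(v)$, since a free item conflicts with no earlier free item of $R_3$. □

**PROPOSITION 1.** *For $\delta\le1/\lambda$, Algorithm 2 has tolerance $\delta$ and expected cost at most*
$$\frac{mn\lambda}{I}+\frac{dn\log(n/\delta)}{D}+o(n\kappa).$$
*For $p=0$ it never errs and costs at most $mn\lambda+O(n\lambda^{2/3})$.*

PROOF. Correctness follows from Lemma 5 and Theorem 3. Corollary 1 bounds the cost of line 2. Under the conclusions of Lemma 6, $G$ has $O(n\lambda^6)$ edges, so Theorem 3 bounds the cost of line 5. These two lines account for the stated bounds. We show that the sorted sets have expected size $O(n/\lambda)$, so that all other lines cost $O(n\kappa/\lambda)$.

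*The sets $X$ and $Z$.* The expected fraction of items lying outside their boxes is negligible. Consider an exceptional item that lies in its box. It is a candidate, and it lies in ${\uparrow}x$ for some candidate $x\in R_2$ or in the shadow of a free item of $R_3$. When $x$ is a candidate, ${\uparrow}x$ contains no item of $R_1$. By Lemma 6, the number of such exceptional items is at most
$$C\lambda^2|R_2|+2C\lambda^4|R_3|,$$
whose expectation is $O(n/\lambda)$.

*The set $Z'$.* Condition on the three samples and on the runs of Locate for the items of $R_3$. This fixes the families used for every item. The runs for the items outside $Y\cup R_3$ are now independent.

Fix such an item $v$ and condition also on its run. Suppose $v$ is free and its shadow contains at most $2C\lambda^4$ candidates. For $v$ to enter $Z'$, one of these candidates, different from $v$ and outside $Y\cup R_3$, must lie outside its own box. Each does so with negligible conditional probability. Hence the expected fraction of items in $Z'$ is negligible.

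Finally, if line 5 errs, lines 6 and 7 may sort larger sets. This has probability at most $\delta\le1/\lambda$ and adds $O(n\kappa/\lambda)$ to the expected cost. □

The upper bound of Theorem 1 follows for every $\delta\le1/2$. With probability $\delta-\delta/\lambda$ we return an arbitrary answer at no cost. Otherwise we run Algorithm 2 with tolerance $\delta/\lambda$, noting that $\log(n\lambda/\delta)=(1+o(1))\log(n/\delta)$.

## 6. A MATCHING LOWER BOUND

We construct a random input and divide the comparisons into two classes, each of which accounts for one term of Theorem 1. Gu and Xu [11] used a division of this kind for noisy sorting.

### 6.1 The hard instances

Let $s=\lfloor n/\lambda\rfloor$. For each $b\le m$ and $1\le j\le s+1$, create an *anchor* with coordinates $(j,1-j)$ in dimensions $2b-1$ and $2b$. If $d$ is odd, create one more anchor with coordinate 0 in dimension $d$. All other coordinates of anchors are distinct integers larger than $s+1$.

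The other $n'=n-O(n/\lambda)$ items are *probes*, numbered $1,\dots,n'$. Probe $v$ has independent uniform *labels* $\ell_{v,1},\dots,\ell_{v,m}\in\{1,\dots,s\}$. It also has fixed offsets
$$e_{v,1}=\frac{v}{5n'},\qquad e_{v,i}=\frac{n'+1-v}{5n'}\quad(i\ge2).$$
Its coordinates in dimensions $2b-1$ and $2b$ are
$$(\ell_{v,b}+e_{v,2b-1},\ -\ell_{v,b}+e_{v,2b}).$$
If $d$ is odd, its last coordinate is $e_{v,d}$.

Finally, each probe is independently *lowered* with probability $d/\lambda$. This means that $1/4$ is subtracted from one of its coordinates, chosen uniformly.

**LEMMA 7.** *A probe belongs to the skyline if and only if it is not lowered.*

PROOF. Suppose the probe has coordinates $(\ell+e,-\ell+e')$ in dimensions $2b-1$ and $2b$. Anchor $j$ of this pair of dimensions dominates it exactly when $\ell+e<j<\ell+1-e'$. Such a $j$ exists exactly when $e<0$ or $e'<0$. For odd $d$, the extra anchor dominates the probe exactly when its last coordinate is negative. So the anchors dominate precisely the lowered probes.

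Two unlowered probes are ordered oppositely along dimensions 1 and 2. A lowered probe cannot dominate an unlowered one, since an anchor would then dominate both. □

A comparison is *fine* if its two keys round to the same integer, and *coarse* otherwise. Fix an algorithm with tolerance $\delta$ and finite expected cost. Let $T=T_{\rm fine}+T_{\rm coarse}$ be its number of comparisons on the random input.

Let $N_{v,i}$ count the fine comparisons along dimension $i$ in which probe $v$ has the larger key. Each comparison is counted at most once, so $T_{\rm fine}\ge\sum_{v,i}N_{v,i}$.

### 6.2 Fine comparisons

Fix $0<\varepsilon<1/2$ and put $N_0=(1-2\varepsilon)\log(n/\delta)/D$. For $p=0$ this is 0. Hidden constants may now depend on $\varepsilon$.

**LEMMA 8.** *For each dimension $i$, the expected number of probes with $N_{v,i}>N_0$ is at least $(1-\delta-O(1/\lambda))\,n$.*

PROOF. Let $x$ be the input and $\tau$ the transcript of the run, including the algorithm's random choices. For an unlowered probe $v$, let $x^v$ be obtained from $x$ by lowering $v$ along dimension $i$. Define
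$$\rho_v=\frac{\Pr(\tau\mid x^v)}{\Pr(\tau\mid x)}.$$
Call $v$ *doubtful* if $\rho_v\ge\delta n^{\varepsilon-1}$.

*A probe with few fine comparisons is doubtful.* Fix $x$ and $v$. Every comparison whose true answer differs between $x$ and $x^v$ is counted by $N_{v,i}$. If $p=0$ and $N_{v,i}=0$, then $\rho_v=1$.

If $p>0$, each such comparison adds $\log\frac{1-p}{p}$ to $-\log\rho_v$ when it is answered correctly, and subtracts the same amount otherwise. These increments form an initial segment of an i.i.d. sequence with mean $D$ and bounded variance. By Kolmogorov's maximal inequality, the first $\lfloor N_0\rfloor$ partial sums are all at most
$$N_0D+\varepsilon\log(n/\delta)=(1-\varepsilon)\log(n/\delta),$$
except with probability $O(1/\lambda)$. Since $(\delta/n)^{1-\varepsilon}\ge\delta n^{\varepsilon-1}$, the probability that $N_{v,i}\le N_0$ and $v$ is not doubtful is $O(1/\lambda)$.

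*Correct runs have few doubtful probes.* Consider the triples $(x,\tau,v)$ in which $\tau$ outputs the skyline of $x$ and $v$ is unlowered in $x$. By Lemma 7, the output of $\tau$ is wrong for $x^v$. Moreover, the map $(x,\tau,v)\mapsto(x^v,\tau)$ is injective, because $v$ is the only probe in that output that is lowered in $x^v$. Summing over these triples gives
$$\sum_{(x,\tau,v)}\Pr(x^v)\Pr(\tau\mid x^v)\le\delta .$$
Since $\Pr(x^v)\ge\Pr(x)/\lambda$, we obtain
$$\mathbb E\Big[\mathbf 1_{\rm correct}\sum_{v\text{ unlowered}}\rho_v\Big]\le\delta\lambda .$$
Correct runs therefore contribute at most $\lambda n^{1-\varepsilon}$ to the expected number of doubtful probes.

If $N_{v,i}\le N_0$, then one of four things happens: the run is wrong; $v$ is lowered; $v$ is unlowered and not doubtful; or the run is correct and $v$ is doubtful. The expected number of such probes is thus at most
$$(\delta+d/\lambda+O(1/\lambda))\,n+\lambda n^{1-\varepsilon}.\qquad\square$$

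### 6.3 Coarse comparisons

To make a fine comparison, the algorithm must find two keys that round to the same integer. We show that this takes many coarse comparisons. Let $K_i$ be the number of probes with $N_{v,i}\ge1$.

**LEMMA 9.**
$$I\cdot\mathbb E[T_{\rm coarse}]\ \ge\ \log s\sum_{b=1}^m\mathbb E[K_{2b}]-dn\log\lambda-O(\mathbb E[T]/\lambda).$$

PROOF. Imagine an observer who is first told the algorithm's random choices and which coordinates are lowered. This information is independent of the labels. For each comparison, the observer then learns whether it is fine, and sees its answer. We bound in two ways the mutual information $\mathcal I$ between the labels and the observer's view.

*Lower bound on $\mathcal I$.* Consider the graph of the fine comparisons along dimension $2b$. All probes of a component have the same $b$th label, and this label is known if the component contains an anchor. In a component without an anchor, the smallest probe has $N_{v,2b}=0$. There are thus at most $n'-K_{2b}$ such components.

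The conditional entropy of the labels is consequently at most $\log s\sum_b\mathbb E[n'-K_{2b}]$. Their initial entropy is $mn'\log s$. Hence $\mathcal I\ge\log s\sum_b\mathbb E[K_{2b}]$.

*Upper bound on $\mathcal I$.* We apply the chain rule to the successive comparisons. Let $U_j$ indicate that comparison $j$ takes place, is fine, and joins two components of the graph of earlier fine comparisons in its dimension. Then $\sum_jU_j\le dn$. The past and $U_j$ determine whether comparison $j$ is fine.

Bounding entropy by cross-entropy with a Bernoulli variable of mean $1/\lambda$ gives
$$H(U_j\mid\text{past})\le\Pr(U_j=1)\log\lambda+\Pr(T\ge j)\log\frac1{1-1/\lambda}.$$
Learning which comparisons are fine thus contributes at most $dn\log\lambda+O(\mathbb E[T]/\lambda)$ bits.

Once a comparison is known to be fine, its true answer is determined by the offsets and the lowered coordinates. Its noisy answer then gives no information about the labels. The answer to a coarse comparison gives at most $I$ bits, the capacity of the channel. Therefore
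$$\mathcal I\le I\cdot\mathbb E[T_{\rm coarse}]+dn\log\lambda+O(\mathbb E[T]/\lambda).\qquad\square$$

PROOF OF THEOREM 1. The upper bounds were proved in Section 5. Put $\alpha=1-\delta-O(1/\lambda)$. Lemma 8 gives $\mathbb E[T_{\rm fine}]\ge\alpha dnN_0$, and $\mathbb E[K_i]\ge\alpha n$ for every $i$. With Lemma 9, we get
$$(1+O(1/\lambda))\,\mathbb E[T]\ge\alpha\left(\frac{mn\log s}{I}+(1-2\varepsilon)\frac{dn\log(n/\delta)}{D}\right)-O(n\log\lambda).$$
Since $\log s=\lambda-O(\log\lambda)$ and $\varepsilon$ is arbitrary, the first lower bound follows. For $p=0$ and an algorithm that never errs, take $\delta=1/\lambda$ and $\varepsilon=1/4$. This gives $\mathbb E[T]\ge mn\lambda-O(n\log\lambda)$. □

**REMARK 1.** *For $p=0$, verifying a proposed skyline without error has the same asymptotic cost as computing it.* Take the instances above with no probe lowered. Their skyline does not depend on the labels, so we propose it to the verifier. The verifier must have $N_{v,i}\ge1$ for all $v,i$, as it would otherwise also accept after one probe is lowered. The proof of Lemma 9 applies unchanged.

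**REMARK 2.** *The constant $m$ in Theorem 2 is optimal, already for one family.* Let $Y$ be the anchors for $s=\lfloor(n-1)/m\rfloor-1$. The coordinatewise minimum of two unlowered probes with different label vectors is dominated by an anchor. So no box that decides the anchors' lower orthants contains both probes. Any location procedure thus has at least $s^m$ leaves, and some branch has weight at least $m\lambda-O(1)$.

## 7. RELATED WORK

**Comparison complexity of skylines.** The study of this problem goes back to Yao [17] and to Kung, Luccio and Preparata [14]. The closest work in the exact model is that of Chan and Lee [5]. For a skyline of size $k$, they obtain $n\log k+O(n\sqrt{\log k})$ comparisons in two dimensions and $n\log k+O(n\log^{2/3}k)$ expected comparisons in three. Combining random samples with comparison-efficient point location is an approach we take from them. Work on running time in higher dimensions, such as [4], starts from sorted coordinates and does not reduce the number of comparisons.

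**Noisy comparisons.** Feige et al. [7] established the orders of growth for sorting and searching, and Groz and Milo [10] introduced the skyline problem in this model. Groz, Mallmann-Trenn, Mathieu and Verdugo [9] gave an algorithm with $O(nd\log(dk/\delta))$ comparisons, which is optimal in fixed dimension up to a constant factor.

Searching at channel capacity originates with Burnashev and Zigangirov [2]. Gu and Xu [11] found the constant $1/I+1/D$ for noisy sorting. We borrow their strategy of locating keys with moderate confidence, confirming chains and repairing the few errors. We also follow them in revealing, for the lower bound, whether two compared keys are close. For skylines the two terms acquire different coefficients, so most items must be confirmed without ever being sorted.

**Local sorting.** Goddard, Kenyon, King and Schulman [8] orient a graph with $n$ vertices and $e$ edges using $O(n\log(2+e/n))$ expected exact comparisons. Their algorithm could replace Algorithm 1 when $p=0$. With noise we also need a certificate of only $(1+o(1))n$ inequalities, which the clusters provide.

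**Unions of orthants.** A union of $n$ lower orthants has combinatorial complexity $O(n^{\lfloor d/2\rfloor})$ [1, 13]. Products of planar staircases, which we use in Section 6, are the standard tight example. This bound does not by itself yield a comparison tree of matching depth.

The partitions developed for Klee's measure problem by Overmars and Yap [15] and by Chan [3] cut along faces of codimension two and lead to the exponent $d/2$. Chan also cuts along faces of codimension three in the case of orthants. Our grids come from these constructions, and the staircase step is similar in spirit to the free cuts of Paterson and Yao [16]. Combining them as in Lemma 2 gives $\lfloor d/2\rfloor$ in odd dimensions as well.

## 8. CONCLUSION AND FUTURE WORK

We have determined the asymptotic number of comparisons needed for skyline computation in every fixed dimension and at every noise level. Compared with sorting all dimensions, an optimal algorithm saves at least half of the cost of locating the items. In the worst case it saves none of the cost of confirming the result.

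Several questions remain. Algorithm 2 depends on random samples, and we do not know whether a deterministic algorithm attains $\lfloor d/2\rfloor$ with exact comparisons. Our hard instances have large skylines, so the best constant in front of $n\log k$ for small $k$ and $d\ge4$ may be different. We have also assumed that there are no ties, and have counted neither running time nor rounds. In crowdsourcing applications it would be useful to know how few rounds suffice to reach the optimal number of comparisons.
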